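# The Minimax Regret–Communication Trade-off of Federated Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated neural bandit, $N$ agents each choose among $K$ contexts for $T$ iterations and occasionally exchange statistics through a server. The regret bound of Dai et al. (2023) for this problem has a term that does not benefit from collaboration. It is also at least linear in $T$ for worst-case contexts. This paper introduces *federated neural multiscale elimination* (`FN-ME`), which splits every feature vector into pieces predicted by shared models and a remainder that the agent learns locally. For the ReLU neural tangent kernel on the unit sphere of $\mathbb R^d$, we determine the minimax regret, up to logarithmic factors, for all $K$, $N$, $T$ and every number of communication rounds. In particular, when $N\le T^{d-1}$, regret $\widetilde O((NT)^{1-1/(2d)})$ takes only $N^{1/(d-1)}$ rounds, however long the horizon. This number is optimal for many arms and long horizons, even among event-triggered protocols. We also improve the bound of Dai et al. in terms of the effective dimension, using their number of rounds.

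## 1 Introduction

A contextual bandit agent repeatedly picks one of $K$ context vectors and sees a noisy reward for it. The reward has been modeled by linear functions (Auer, 2002; Chu et al., 2011), by kernels (Valko et al., 2013), and by wide neural networks (Zhou et al., 2020). Guarantees for networks are expressed through the *neural tangent kernel* (NTK) and its effective dimension $\widetilde d$.

When $N$ agents face the same reward function, they would like to synchronize rarely and still obtain the *pooled regret*, that of a single agent making all $NT$ decisions. Dai et al. (2023) proposed `FN-UCB` for this setting and proved

$$R_T=\widetilde O\big(\widetilde d\sqrt{NT}+\widetilde d_{\max}N\sqrt T\big)\quad\text{with }\widetilde O(\widetilde d\sqrt N)\text{ rounds},\tag{1}$$

where $\widetilde d_{\max}$ is the largest effective dimension of one agent's contexts. The second term shows no gain from collaboration. Moreover, the information gain of the NTK can grow like $(NT)^{(d-1)/d}$, which makes (1) vacuous. For linear rewards in dimension $p$, Fan et al. (2023) later obtained regret $\widetilde O(\sqrt{pNT})$ with $\widetilde O(p^{3/2}\sqrt N)$ rounds. Even with the information gain in place of $p$, this would give regret $(NT)^{1-1/(2d)}$ only with polynomially many rounds in $T$.

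These protocols communicate often enough to keep a shared covariance matrix current. The technical challenge is to predict well when that matrix is **far out of date**. Our solution is to pass each feature vector through a sequence of shared ridge regressions with increasing regularization. Each regression predicts the part of the vector on which it is reliable. What is left behaves like a bandit with few arms, and the agent learns it from its own recent data. The bias caused by stale statistics is charged to one potential function per regression, so it is paid once over the whole horizon.

The resulting algorithm, `FN-ME` (Sec. 3), has the following guarantees (Sec. 4).

- It attains the **minimax regret for every communication budget**. We prove the matching lower bound for protocols with arbitrary messages and adaptive timing.
- It reaches regret $\widetilde O((NT)^{1-1/(2d)})$ with fewer than $N^{1/(d-1)}$ rounds, **independently of the horizon**. We also determine the number of rounds that the pooled regret requires for every $K$.
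- With $\widetilde d\sqrt N\le T$ rounds, its regret is $\widetilde O(N^{3/4}(\widetilde dT)^{1/2})$, which improves (1). With $\widetilde dN\le T$ rounds, it is $\widetilde O((\widetilde dNT)^{1/2})$.

## 2 Background and Problem Setting

A *slot* is a pair $u=(t,i)\in[T]\times[N]$. In slot $u$, agent $i$ receives a set $\mathcal X_u$ of $K\ge2$ contexts on the unit sphere $\mathbb S^{d-1}$, where $d\ge2$. It queries some $x_u\in\mathcal X_u$ and observes $y_u=h(x_u)+\xi_u$. The contexts are arbitrary but fixed in advance, and repeated contexts are indexed separately. The regret is

$$R_T=\sum_u\Big(\max_{x\in\mathcal X_u}h(x)-h(x_u)\Big).$$

After any iteration, any agent may call a *communication round*, in which all agents exchange messages through the server. The stretches between rounds are *epochs*.

Let $f(x;\theta)$ be a fully connected ReLU network of depth $L\ge2$ and width $m$, with shared random initial parameters $\theta_0$ (App. B). Its tangent features are $\phi(x)=\nabla_\theta f(x;\theta_0)$. Let $\kappa$ be its NTK, so that $\kappa(x,x)=L$, and let $\|\cdot\|_\kappa$ be the associated RKHS norm. Let $\mathbf H$ and $\mathbf h$ be the NTK matrix and the reward vector on all $TKN$ contexts. Set $\widetilde d=\log\det(I+\mathbf H)/\log(1+TKN)$.

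**Assumption 1.** We have $|h|\le1$ and $\mathbf h\mathbf h^\top\preceq B^2\mathbf H$ for a known $B\ge1$. The noises are independent and centered, with variance at most $R^2$.

The matrix condition holds whenever $\|h\|_\kappa\le B$. For invertible $\mathbf H$ it reads $\mathbf h^\top\mathbf H^{-1}\mathbf h\le B^2$. Unlike Dai et al., we need neither sub-Gaussian tails nor a lower bound on the eigenvalues of $\mathbf H$.

Given a budget of $C\in[T]$ epochs, put $\tau=\lceil T/C\rceil$ and $n=N\tau\le 2NT/C$. For $\nu\ge1$ and $M\in\{0,\dots,NT\}$, define

$$\gamma(M,\nu)=\max\big\{\log\det(I+\nu^{-1}D^{1/2}\mathbf HD^{1/2}):\ D\text{ diagonal},\ 0\preceq D\preceq I,\ \operatorname{tr}D\le M\big\},$$

$$\gamma_\nu=\gamma(NT,\nu),\qquad \bar\gamma_\nu=\max\{\gamma(M,\nu):\ M\le2n\,\gamma(M,\nu)\}.$$

Thus $\gamma_\nu$ is an information gain at regularization $\nu$. The quantity $\bar\gamma_\nu$ counts only information that arrives at a rate of at least one unit per $2n$ slots. The definitions give

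$$\bar\gamma_\nu\le\gamma_\nu\le\gamma_1=\widetilde O(\widetilde d),\qquad \tfrac12\le\nu\gamma(M,\nu)<LM\quad(M\ge1).\tag{2}$$

Also, $\gamma_\nu$ is nonincreasing and $\nu\gamma_\nu$ is nondecreasing in $\nu$. By (2), $\bar\gamma_\nu=0$ for $\nu\ge2nL$.

We write $\|v\|_V^2=v^\top Vv$ and $\Lambda(V,X)=\log\det(V+X)-\log\det V$. For nonnegative weights $\pi$ on contexts, let $\Sigma(\pi)=\sum_x\pi(x)\phi(x)\phi(x)^\top$.

## 3 Federated Neural Multiscale Elimination (`FN-ME`)

### 3.1 Overview of the Algorithm

The parameters are $C$, two regularizers $1\le\lambda\le\mu$, two exploration rates $0<\epsilon\le\epsilon'$, and an odd integer $\ell$. A round takes place after every $\tau$ iterations, except at the end, so there are at most $C-1$ rounds.

As in Auer (2002) and Chu et al. (2011), each slot moves through elimination *stages* $s=1,\dots,S$, with $S=\max\{1,\lceil\log_2(1/\epsilon)\rceil\}$. Each stage keeps its own statistics, all initially zero. The *shared* statistics $(W,b^1,\dots,b^\ell)$ summarize earlier epochs. Each agent also holds *local* statistics $(W^{\rm loc},b^{{\rm loc},1},\dots,b^{{\rm loc},\ell})$ for the current epoch.

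**Algorithm 1 (Agent $i$, slot $u$).** Start with $A=\mathcal X_u$. For $s=1,2,\dots$, use the statistics of stage $s$ as follows.

1. Compute the estimate $\hat h$ on $A$ and decide whether the slot is *fresh* (Sec. 3.2). Compute the weights $\pi_u$, of total mass $\omega$ (Sec. 3.3).
2. Set $q_u=\min\{1,2^s\epsilon'\}$ if the slot is fresh, and $q_u=\min\{1,2^s\epsilon\}$ otherwise.
3. Record the increment $\Sigma_u=\Sigma(\pi_u)$ for $W$.
4. With probability $q_u$, query $x_u\sim\pi_u/\omega$. In that case draw $l_u$ uniformly from $[\ell]$, and record the increment $\ell\omega y_u\phi(x_u)/q_u$ for $b^{l_u}$.
5. If the slot is fresh, add its increments to the local statistics.
6. If a query was made, end the slot. Otherwise the slot *passes* the stage, and $A\leftarrow\{x\in A:\hat h(x)\ge\max_A\hat h-2^{1-s}\}$.

**Algorithm 2 (Central server).** In each round, add all increments recorded during the epoch to the shared statistics of their stages, and broadcast the results. The agents then reset their local statistics to zero.

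Every slot makes exactly one query, because $q_u=1$ at stage $S$.

### 3.2 The Multiscale Reward Estimate

Let $J=\lceil\log_2(\mu/\lambda)\rceil$. For $0\le j\le J$, define

$$\lambda_j=\min\{2^j\lambda,\mu\},\qquad V_j=\lambda_jI+W,\qquad U=V_J+NW^{\rm loc}.$$

Let $\pi_{u,j}$ maximize $\Lambda(V_j,n\Sigma(\pi))$ over probability distributions $\pi$ on $A$. Write $k_{u,j}$ for the maximum and $\Sigma_{u,j}=\Sigma(\pi_{u,j})$. Informally, $k_{u,j}$ counts the directions of $A$ that are still new at scale $j$. The slot is **fresh** if $k_{u,J}>1$.

For $x\in A$, put $r_{-1}=\phi(x)$ and

$$r_j=\mathbb 1[k_{u,j}>1]\;n\Sigma_{u,j}(V_j+n\Sigma_{u,j})^{-1}\phi(x),\qquad\psi_j=r_{j-1}-r_j .$$

Then $\phi(x)=\psi_0+\dots+\psi_J+r_J$. The estimate $\hat h(x)$ is the median over $l\in[\ell]$ of

$$\hat h^l(x)=\sum_{j=0}^J\langle\psi_j,V_j^{-1}b^l\rangle+\big\langle r_J,\;U^{-1}(b^l+Nb^{{\rm loc},l})\big\rangle.\tag{3}$$

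### 3.3 The Exploration Weights

Let $\pi_{u,J+1}$ be the point mass at a maximizer of $\|\phi(x)\|_{U^{-1}}$ over $A$, and let $\pi_{u,J+2}$ be uniform on $A$. We use $\pi_u=\sum_{j=0}^{J+2}\pi_{u,j}$, so $\omega=J+3$. All ties are broken deterministically.

The increment $\Sigma_u$ is recorded whether or not a query is made. The matrices of a stage are therefore independent of that stage's own randomness.

### 3.4 Communication Cost

In a round, an agent sends and receives $S$ matrices and $S\ell$ vectors in the feature space. Up to logarithmic factors, this is the size of an agent's message in `FN-UCB` without its diagonal approximation. As there, agents send sums and not lists of observations.

## 4 Theoretical Analysis

### 4.1 Theoretical Results

**Regret Upper Bound.** In Theorem 1, $\widetilde O$ hides only factors polynomial in $R$ and $\log(TKN\mu/\delta)$. Define

$$Q=\gamma_\lambda+\lambda B^2\min\{K,\gamma_\lambda\},\qquad\Gamma=\sup_{\lambda\le\nu\le\mu}\nu\bar\gamma_\nu\le\mu\gamma_\mu .$$

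**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and let $m\ge c_LB^8(TKN)^6\log(TKN/\delta)$, where $c_L$ depends only on $L$. Fix any $C\in[T]$ and $1\le\lambda\le\mu$. Choose*

$$\epsilon=\sqrt{Q/(NT)},\qquad\epsilon'=\max\Big\{\epsilon,\sqrt{\max\{\bar\gamma_\mu,C\}/T}\Big\},$$

*and let $\ell$ be the least odd integer above $8\log(6STKN/\delta)$. Then, with probability at least $1-\delta$,*

$$R_T=\widetilde O\left(\sqrt{NTQ}+N\bar\gamma_\mu\sqrt{\frac{T}{\max\{\bar\gamma_\mu,C\}}}+B\sqrt{\frac{NT\,\Gamma}{C}}\right).\tag{4}$$

*The statement remains true if $Q$ and $\bar\gamma_\mu$ are replaced by known upper bounds, both in $\epsilon,\epsilon'$ and in (4).*

The three terms are the costs of shared learning, local learning and staleness. For comparison with (1), we first express them through $\widetilde d$.

**Corollary 1.** *For constant $B$ and every $C\in[T]$, suitable $\lambda$ and $\mu$ give*

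$$R_T=\widetilde O\Big(\sqrt{\widetilde dNT}+N\min\{\widetilde d,\sqrt T\}\sqrt{T/C}\Big).$$

If $\widetilde d\sqrt N\le T$, the choice $C=\lceil\widetilde d\sqrt N\rceil$ gives $\widetilde O(N^{3/4}(\widetilde dT)^{1/2})$. By the AM–GM inequality, the expression in (1) is at least $2N^{3/4}(\widetilde d\,\widetilde d_{\max}T)^{1/2}$. If $\widetilde d\sqrt N>T$, the choice $C=T$ gives $\widetilde O((\widetilde dNT)^{1/2}+N\sqrt T)$. Hence, with no more rounds than in (1), our bound is never larger than (1) up to logarithmic factors.

**Minimax Regret.** From now on, constants may depend on $d$ and $L$. Let

$$\rho=\frac{d-1}{d},\qquad\mathcal E(M)=\min\Big\{K^{\frac{d-1}{4d-2}}M^{-\frac d{4d-2}},\ M^{-\frac1{2d}}\Big\}.$$

Consider all instances with arbitrary contexts, $\|h\|_\kappa\le1$, $|h|\le1$ and standard Gaussian noise. Let $\mathcal R^*(C)$ be the infimum of the worst-case expected regret over protocols that use at most $C-1$ rounds in expectation on every instance. Messages may be arbitrary and rounds may be called adaptively.

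**Theorem 2.** *For all $K\ge2$, $N,T\ge1$ and $C\in[T]$,*

$$\mathcal R^*(C)=\widetilde\Theta\left(NT\Big[\mathcal E(NT)+\min\Big\{\mathcal E(T),\ \ T^{-\frac1{2d}}C^{-\frac{d-1}{2d}},\ \ C^{-\frac d{2d-2}}\Big\}\Big]\right).$$

*The lower bound loses no logarithmic factor. The upper bound is attained by `FN-ME`, run separately by each agent when the first entry of the minimum is smallest.*

The term $NT\mathcal E(NT)$ is the pooled regret. The minimum describes three regimes, which apply until the pooled regret is reached.

| Number of epochs | Smallest entry | Optimal strategy |
|---|---|---|
| $C\le(T^\rho/K)^{1/(1+\rho)}$ | first | learn alone |
| in between | second | combine shared and local learning |
| $C\ge T^{\rho/(1+\rho)}$ | third | use shared statistics only |

**Communication Complexity.** Let

$$C^*=\min\big\{(T^{1-\rho}\mathcal E(NT)^2)^{-1/\rho},\ \mathcal E(NT)^{-2\rho}\big\}.$$

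**Theorem 3.** *In the setting of Theorem 2, the following hold for a constant $c>0$.*

*(a) If $C^*\le T$, fewer than $C^*$ rounds suffice for regret $\widetilde O(NT\mathcal E(NT))$.*

*(b) If $\mathcal R^*(C)\le aNT\mathcal E(NT)$ with $a\ge1$, and $N>(a/c)^{2d}$, then $C\ge(c/a)^4C^*$.*

*(c) If $N\le T^{d-1}$, then for every $K$, fewer than $N^{1/(d-1)}$ rounds suffice for regret $\widetilde O((NT)^{1-1/(2d)})$. If $K\ge(NT)^\rho$ and $T\ge N^3$, this is the pooled regret and $C^*=N^{1/(d-1)}$.*

### 4.2 Proof Sketch

Fix a stage and condition on the earlier stages, so that all its matrices are deterministic.

**Firstly**, optimality of the designs gives each piece $\psi_j$, $j\ge1$, two properties. Its squared $V_j^{-1}$-norm is $O(k_{u,j-1}/n)$, however stale $V_j$ is. It is also covered by the slot's own exploration, in the sense that $\psi_j\psi_j^\top\preceq4k_{u,j-1}\Sigma_u$.

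**Secondly**, concavity of $\log\det$ gives $\sum_uk_{u,j}=O(n\gamma_{\lambda_j})$. The factors of $n$ cancel, so the noise bound for the shared pieces does not depend on the epoch length.

**Thirdly**, we write the bias of each regression as its change over the current epoch plus the bias left after that epoch. The norm bound controls the change, and the coverage bound controls what is left. Both are charged to one potential of initial value at most $\lambda_jB^2$.

The lower bound hides one good arm in each of many time blocks. Most blocks contain no round, so each agent must find that arm alone. The complete proofs are in Apps. C–E.

## 5 Conclusion

We have determined how the minimax regret of federated neural bandits depends on the numbers of arms, agents, iterations and rounds. The results have several limits. `FN-ME` uses the network only through its tangent features, and it needs upper bounds on $B$ and the information gains. We optimize rounds and not bits, and we give no privacy guarantee. Optimality is over the NTK class: for linear rewards of dimension below $N$, Fan et al. (2023) reach the pooled regret with fewer rounds than Corollary 1.

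## A Related Works

**Federated Bandits.** The closest works are Dai et al. (2023) and Fan et al. (2023). Both use the determinant trigger of Wang et al. (2020). Li et al. (2022) use it for kernels and obtain regret $\widetilde O(\gamma\sqrt{NT})$ with $O(\gamma\sqrt N)$ rounds, where $\gamma$ is the maximum information gain. Fewer rounds are known to suffice for stochastic contexts (Amani et al., 2023; Shi et al., 2023) and for a fixed arm set (Pavlovic et al., 2024). Placing new directions in each time block, as our lower bound does, follows Han et al. (2020). Their batched learner cannot update within a batch, whereas our agents can. This difference produces the middle regime of Theorem 2.

**Neural and Contextual Bandits.** Kassraie and Krause (2022) obtained single-agent regret $\widetilde O(T^{1-1/(2d)})$. Randomized exploration with $K$-dependent guarantees, and lower bounds with one good arm per group, go back to Abe and Long (1999); see also Foster and Rakhlin (2020). Combining an expected design matrix with a robust mean follows Camilleri et al. (2021). We also use the optimality condition of Kiefer and Wolfowitz (1960), the ridge potential of online regression (Azoury and Warmuth, 2001), and the elliptical potential argument (Abbasi-Yadkori et al., 2011). Jin (2026) shows that adaptively chosen contexts are strictly harder than fixed ones, already for linear rewards.

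## B More Background

**The Network.** Let $z_0=x$ and $z_l=\sqrt{2/m}\,\mathrm{ReLU}(\mathbf W_lz_{l-1})$ for $1\le l<L$. The output is $f=\mathbf W_Lz_{L-1}$. All initial weights are independent $\mathcal N(0,1)$. We use two published results.

**Fact 1** (Arora et al., 2019, Theorem 3.1). For fixed unit vectors $x,x'$ and $\eta,\delta\in(0,1)$, if $m\ge c_L\eta^{-4}\log(2/\delta)$, then $|\langle\phi(x),\phi(x')\rangle-\kappa(x,x')|\le\eta$ with probability at least $1-\delta$.

**Fact 2** (Bietti and Bach, 2021, Sec. 3.2 and Corollary 3). The spherical harmonics of degree $j$ form an eigenspace of $\kappa$, of dimension $D_j=O((1+j)^{d-2})$. The eigenvalues satisfy $\kappa_j=O((1+j)^{-d})$, and $\kappa_j=\Theta(j^{-d})$ for large even $j$.

The kernel is a power series in $\langle x,x'\rangle$ with nonnegative coefficients. By Fact 2, infinitely many even coefficients are positive. Hence every even eigenvalue is positive, and $\kappa_j=\Theta((1+j)^{-d})$ for all even $j$.

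Dai et al. use a symmetrized initialization and an NTK matrix lying between $\mathbf H/2$ and $\mathbf H$. This changes $B$ and $\widetilde d$ only by constant factors. Their contexts have duplicated coordinates and lie on a copy of $\mathbb S^{d/2-1}$. Under that convention, read $d/2$ for $d$ in Theorems 2 and 3.

The next two lemmas are standard consequences of Fact 2.

**Lemma 1.** *For all contexts, $\gamma(M,\nu)=O((M/\nu)^\rho)$.*

*Proof.* Express the weighted second-moment operator in the harmonic basis. By the addition theorem, its diagonal block of degree $j$ has trace at most $MD_j\kappa_j$. Fischer's determinant inequality and AM–GM give

$$\gamma(M,\nu)\le\sum_jD_j\log(1+v\kappa_j),\qquad v=M/\nu .$$

For $1+j\le v^{1/d}$, use $\log(1+x)=O(x^{1/(2d)})$. For larger $j$, use $\log(1+x)\le x$. Each part sums to $O(v^{(d-1)/d})$. ∎

**Lemma 2.** *For every $M\ge1$ there are functions $g_0,\dots,g_M:\mathbb S^{d-1}\to[0,1]$ with disjoint supports, each equal to $1$ on a nonempty open set, such that every index set $\mathcal I$ satisfies $\|\sum_{a\in\mathcal I}g_a\|_\kappa^2=O(|\mathcal I|M^{1/(d-1)})$.*

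*Proof.* In a fixed chart inside an open hemisphere, choose $M+1$ disjoint balls of radius $r\asymp M^{-1/(d-1)}$. On each, place a rescaled copy of a fixed smooth bump that equals $1$ near its center. Extend each bump to an even function.

Let $g=\sum_{a\in\mathcal I}g_a$, and let $w_j$ be the squared $L^2$ norm of its component of degree $j$. Disjointness of the supports gives $\sum_jw_j=O(|\mathcal I|r^{d-1})$. Applying the differential operator $(1-\Delta_{\mathbb S})^d$ likewise gives $\sum_j(1+j)^{4d}w_j=O(|\mathcal I|r^{d-1-4d})$. Hölder's inequality then yields $\sum_j(1+j)^dw_j=O(|\mathcal I|/r)$. Since $g$ is even, this sum is of the order of $\|g\|_\kappa^2$. ∎

## C Proof of the Regret Upper Bound (Theorem 1)

### C.1 Condition on the Width

**Lemma 3.** *With probability at least $1-\delta/3$ over $\theta_0$, the following hold.*

*(a) There are $\theta$ and $\zeta$ with $h(x)=\langle\phi(x),\theta\rangle+\zeta(x)$ on all contexts, where $\|\theta\|\le B$ and $\sum_x\zeta(x)^2\le1$.*

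*(b) For every set $\mathcal S$ of slots, all probability distributions $\varpi_u$ on $\mathcal X_u$, and all $\nu\ge1$,*

$$\Lambda\Big(\nu I,\sum_{u\in\mathcal S}\Sigma(\varpi_u)\Big)\le2\gamma(|\mathcal S|,\nu).$$

*Proof.* Let $Z=TKN$ and $\eta=1/(2B^2Z^{3/2})$. Let $\Phi$ have rows $\phi(x)^\top$. By Fact 1 and a union bound, with the stated probability all entries of $E=\Phi\Phi^\top-\mathbf H$ are at most $\eta$ in absolute value.

(a) We have $\|E\|\le Z\eta\le B^{-2}$. Hence $\mathbf h\mathbf h^\top\preceq B^2\Phi\Phi^\top+I=FF^\top$, where $F=[B\Phi,\ I]$. It follows that $\mathbf h=Fv$ for some $\|v\|\le1$. The two blocks of $v$ give $\theta/B$ and $\zeta$.

(b) Assume $\mathcal S\ne\emptyset$. Let $D$ be diagonal with entries $\varpi_u(x)$ for $u\in\mathcal S$, and zero elsewhere. The left side equals $\log\det(I+\nu^{-1}D^{1/2}(\mathbf H+E)D^{1/2})$. By concavity of $\log\det$, removing $E$ lowers it by at most the trace norm of $\nu^{-1}D^{1/2}ED^{1/2}$. That norm is at most $\sqrt Z\eta|\mathcal S|/\nu\le1/(2\nu)$, which is at most $\gamma(|\mathcal S|,\nu)$ by (2). ∎

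We fix such a $\theta_0$ for the rest of App. C.

### C.2 Good and Bad Slots

Give each pair of a slot and a stage its own independent randomness for the coin, the context draw, the label $l_u$ and the reward noise. A slot queries only once, so this does not change the law of the process.

Fix a stage $s$, and condition on the randomness of stages $1,\dots,s-1$ in all slots. No stage uses the statistics of a later stage, and the communication times are fixed. So the set $\mathcal U$ of slots reaching stage $s$, and their active sets $A_u$, are now deterministic. By induction over time, so are all matrices, designs, freshness indicators and probabilities $q_u$ of stage $s$. The randomness of stage $s$ remains independent across slots.

Let $\mathcal U_p$ be the part of $\mathcal U$ in epoch $p$, so $|\mathcal U_p|\le n$. Put

$$\Delta_p=\sum_{u\in\mathcal U_p}\Sigma_u,\qquad W_p=\sum_{p'<p}\Delta_{p'},\qquad V_{p,j}=\lambda_jI+W_p .$$

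Write $W^{\rm loc}_u$ and $U_u$ for the local matrices used in slot $u$. Let $\mathcal F\subseteq\mathcal U$ be the set of fresh slots, and define

$$\bar k_{u,j}=k_{u,j}\mathbb 1[k_{u,j}>1],\qquad z_u=N\max_{x\in A_u}\|\phi(x)\|^2_{U_u^{-1}} .$$

A slot is *bad* if it is fresh and $z_u>1$. The other slots of $\mathcal U$ are *good* and form the set $\mathcal G$.

**Lemma 4.** *For $0\le j\le J$,*

$$\sum_{u\in\mathcal U}k_{u,0}\le2n\gamma_\lambda,\qquad\sum_{u\in\mathcal U}\bar k_{u,j}\le2n\bar\gamma_{\lambda_j},\qquad\sum_{u\in\mathcal F}\min\{1,z_u\}\le4N\bar\gamma_\mu .$$

*In particular, $|\mathcal F|\le2n\bar\gamma_\mu$, and at most $4N\bar\gamma_\mu$ slots are bad.*

*Proof.* The function $\Lambda(V,X)=\log\det(I+X^{1/2}V^{-1}X^{1/2})$ is nonincreasing in $V$. It is concave in $X$ and vanishes at $X=0$.

Take $\mathcal S\subseteq\mathcal U$, and for each $u\in\mathcal S$ let $X_u$ be one of the matrices $\Sigma(\pi_{u,j'})$. Since $X_u\preceq\Sigma_u$, the matrix $V_{p,j}$ dominates $\lambda_jI$ plus the sum of the $X_u$ from earlier epochs. Telescoping and Lemma 3(b) give

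$$\sum_p\Lambda\Big(V_{p,j},\sum_{u\in\mathcal S\cap\mathcal U_p}X_u\Big)\le2\gamma(|\mathcal S|,\lambda_j).\tag{5}$$

Now $k_{u,j}=\Lambda(V_{p,j},n\Sigma_{u,j})$ and $|\mathcal U_p|\le n$. Concavity and (5) therefore yield

$$\sum_{u\in\mathcal S}k_{u,j}\le2n\gamma(|\mathcal S|,\lambda_j).$$

Taking $\mathcal S=\mathcal U$ proves the first claim. For $\mathcal S=\{u:k_{u,j}>1\}$, the left side is at least $|\mathcal S|$. The definition of $\bar\gamma$ then gives $\gamma(|\mathcal S|,\lambda_j)\le\bar\gamma_{\lambda_j}$, which proves the second claim. With $j=J$, it also gives $\gamma(|\mathcal F|,\mu)\le\bar\gamma_\mu$.

For the third claim, take $X_u=\Sigma(\pi_{u,J+1})$. Let $X_{p,i}$ be the sum of the $X_u$ over the fresh slots of agent $i$ in epoch $p$. We have $\min\{1,z_u\}\le2\log(1+z_u)=2\Lambda(U_u,NX_u)$. Telescoping over each agent's fresh slots, and then using concavity, gives

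$$\sum_{u\in\mathcal F}\min\{1,z_u\}\le2\sum_{p,i}\Lambda(V_{p,J},NX_{p,i})\le2N\sum_p\Lambda\Big(V_{p,J},\sum_iX_{p,i}\Big).$$

Apply (5) with $\mathcal S=\mathcal F$. ∎

### C.3 Accuracy of the Reward Estimate

#### C.3.1 The Pieces of a Feature Vector

Fix $u\in\mathcal U_p$ and $x\in A_u$. We drop the indices $u$ and $p$ from $k$, $\Sigma_{u,j}$ and $V$.

**Lemma 5.** *For $0\le j\le J$ and every vector $e$,*

$$\|\phi(x)-r_j\|^2_{V_j^{-1}}\le2k_j/n,\qquad|\langle r_j,e\rangle|\le\bar k_j^{1/2}\|e\|_{\Sigma_u}.$$

*Proof.* If $k_j\le1$, then $r_j=0$. Comparing the optimal design with the point mass at $x$ gives $n\|\phi(x)\|^2_{V_j^{-1}}\le\exp(k_j)-1\le2k_j$.

Otherwise, let $G=V_j+n\Sigma_j$ and $w=G^{-1}\phi(x)$. At the optimum, the derivative of the design objective towards the point mass at $x$ is nonpositive. Hence

$$\|w\|_{V_j}^2+n\|w\|^2_{\Sigma_j}=\|\phi(x)\|^2_{G^{-1}}\le\operatorname{tr}(\Sigma_jG^{-1})\le k_j/n .$$

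The last step applies $a/(1+a)\le\log(1+a)$ to the eigenvalues of $nV_j^{-1/2}\Sigma_jV_j^{-1/2}$. Since $\phi(x)-r_j=V_jw$, the first claim follows. Since $r_j=n\Sigma_jw$ and $\Sigma_j\preceq\Sigma_u$, Cauchy–Schwarz gives the second. ∎

The matrices $V_j$ increase with $j$, so the numbers $k_j$ are nonincreasing. For $1\le j\le J$, this shows that $\psi_j=0$ unless $k_{j-1}>1$. Lemma 5 then gives

$$\|\psi_j\|_{V_j^{-1}}\le3(\bar k_{j-1}/n)^{1/2},\qquad|\langle\psi_j,e\rangle|\le2\bar k_{j-1}^{1/2}\|e\|_{\Sigma_u}.\tag{6}$$

The uniform component of $\pi_u$ gives $|\langle\phi(x),e\rangle|\le\sqrt K\|e\|_{\Sigma_u}$. Therefore

$$\|\psi_0\|_{V_0^{-1}}\le(2k_0/n)^{1/2},\qquad|\langle\psi_0,e\rangle|\le(\sqrt K+\bar k_0^{1/2})\|e\|_{\Sigma_u}.\tag{7}$$

Finally, $U_u\succeq V_J$, so the triangle inequality and Lemma 4 give

$$\|r_J\|_{U_u^{-1}}\le\chi_u:=\mathbb 1[u\in\mathcal F]\Big(\sqrt{z_u/N}+\sqrt{2k_{u,J}/n}\Big),\qquad\sum_{u\in\mathcal G}\chi_u^2\le16\bar\gamma_\mu.\tag{8}$$

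#### C.3.2 The Bias

Let $\bar h_u(x)$ be the expression (3) with $b^l$ replaced by $W_p\theta$ and $b^{{\rm loc},l}$ replaced by $W_u^{\rm loc}\theta$.

**Lemma 6.** *There are $\alpha_u,\alpha_u'\ge0$ such that $|\bar h_u(x)-\langle\phi(x),\theta\rangle|\le\alpha_u+\alpha_u'$ for all $x\in A_u$, and*

$$\sum_{u\in\mathcal G}\alpha_u^2\le9\lambda B^2\min\{K,\gamma_\lambda\},\qquad\sum_{u\in\mathcal G}\alpha'_u=O\big(\omega B\sqrt{n\Gamma}\big).$$

*Proof.* Put $e_{p,j}=\lambda_jV_{p,j}^{-1}\theta$ and $e_u=\mu U_u^{-1}\theta$. For $u\in\mathcal U_p$,

$$\langle\phi(x),\theta\rangle-\bar h_u(x)=\sum_{j=0}^J\langle\psi_j,e_{p,j}\rangle+\langle r_J,e_u\rangle .$$

**Step 1: The potential.** Expand the squares and use $V_{p,j}e_{p,j}=V_{p+1,j}e_{p+1,j}=\lambda_j\theta$. This gives

$$\|e_{p,j}-e_{p+1,j}\|^2_{V_{p,j}}+\|e_{p+1,j}\|^2_{\Delta_p}=\|e_{p,j}\|^2_{V_{p,j}}-\|e_{p+1,j}\|^2_{V_{p+1,j}}.\tag{9}$$

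The right side sums over $p$ to at most $\lambda_jB^2$. Define

$$\beta_{u,j}^2=n^{-1}\|e_{p,j}-e_{p+1,j}\|^2_{V_{p,j}}+\|e_{p+1,j}\|^2_{\Sigma_u}.$$

Since $|\mathcal U_p|\le n$, we get $\sum_u\beta_{u,j}^2\le\lambda_jB^2$.

**Step 2: The pieces with $j\ge1$.** Write $e_{p,j}=(e_{p,j}-e_{p+1,j})+e_{p+1,j}$, and apply the two bounds of (6) to the two summands. Then

$$|\langle\psi_j,e_{p,j}\rangle|\le5\bar k_{u,j-1}^{1/2}\beta_{u,j}.$$

By Cauchy–Schwarz, Lemma 4 and $\lambda_j\le2\lambda_{j-1}$, the right side sums over $u$ to at most $10B\sqrt{n\Gamma}$. We include it in $\alpha'_u$.

**Step 3: The piece with $j=0$.** The same argument with (7) gives

$$|\langle\psi_0,e_{p,0}\rangle|\le3\sqrt K\beta_{u,0}+3\bar k_{u,0}^{1/2}\beta_{u,0}.$$

If $K\le\gamma_\lambda$, take $\alpha_u=3\sqrt K\beta_{u,0}$. Include the other term in $\alpha_u'$; its sum is $O(B\sqrt{n\Gamma})$.

If $K>\gamma_\lambda$, use instead $\|e_{p,0}\|^2_{V_{p,0}}\le\lambda B^2$ and take $\alpha_u=B(2\lambda k_{u,0}/n)^{1/2}$. Lemma 4 gives $\sum_u\alpha_u^2\le4\lambda B^2\gamma_\lambda$.

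**Step 4: The local remainder.** Let $w_u=e_u-e_{p+1,J}$. Because $U_ue_u=V_{p,J}e_{p,J}$,

$$U_uw_u=V_{p,J}(e_{p,J}-e_{p+1,J})-NW_u^{\rm loc}e_{p+1,J}.$$

Taking the inner product with $w_u$ and applying Cauchy–Schwarz gives

$$\|w_u\|^2_{U_u}\le\|e_{p,J}-e_{p+1,J}\|^2_{V_{p,J}}+N\|e_{p+1,J}\|^2_{W_u^{\rm loc}}.$$

Each slot enters at most $\tau$ local matrices, so $\sum_{u\in\mathcal U_p}NW_u^{\rm loc}\preceq n\Delta_p$. By (9), $\sum_u\|w_u\|_{U_u}^2\le n\mu B^2$. Lemma 5 and (8) give

$$|\langle r_J,e_u\rangle|\le\chi_u\|w_u\|_{U_u}+\bar k_{u,J}^{1/2}\beta_{u,J}.$$

By Cauchy–Schwarz, the right side sums over $\mathcal G$ to at most $6B\sqrt{n\mu\bar\gamma_\mu}\le6B\sqrt{n\Gamma}$. Including it in $\alpha'_u$ completes the proof. ∎

#### C.3.3 The Noise

The $\ell$ estimates in (3) are dependent, so we need a variant of the median-of-means bound.

**Lemma 7.** *Let $Z_1,Z_2,\dots$ be finitely many independent random variables with $\sum_v\mathbb EZ_v^2\le\sigma^2$. Let the labels $l_v$ be independent, uniform on $[\ell]$, and independent of the $Z_v$. Put $Y_l=\ell\sum_vZ_v\mathbb 1[l_v=l]$. With probability at least $1-2\exp(-\ell/8)$, the median of the $Y_l$ is within $17\sigma\sqrt\ell$ of $\sum_v\mathbb EZ_v$.*

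*Proof.* Assume $\sigma>0$. Let $a=4\sigma/\sqrt\ell$ and $Z'_v=Z_v\mathbb 1[|Z_v|\le a]$. Define $Y'_l$ from the $Z'_v$, and let $\bar Y=\sum_v\mathbb EZ'_v$. Then $|\bar Y-\sum_v\mathbb EZ_v|\le\sigma^2/a\le\sigma\sqrt\ell$.

The number of truncated variables is a sum of independent indicators with mean at most $\ell/16$. By Chernoff's bound, it is below $\ell/4$ except with probability $\exp(-\ell/8)$.

For signs $\varsigma\in\{\pm1\}^\ell$, put $X_v=\varsigma_{l_v}Z'_v/a$. Then $|X_v|\le1$, $\sum_v\mathbb EX_v^2\le\ell/16$, and

$$\sum_l\varsigma_l(Y_l'-\bar Y)=a\ell\sum_v(X_v-\mathbb EX_v).$$

The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ shows that this exceeds $a\ell^2$ with probability at most $\exp(-15\ell/16)$. A union bound over the signs gives $\sum_l|Y'_l-\bar Y|\le a\ell^2$ except with probability $\exp(-\ell/8)$.

On both events, fewer than $\ell/4$ indices have $Y_l\ne Y'_l$. Also, fewer than $\ell/4$ have $|Y'_l-\bar Y|>4a\ell=16\sigma\sqrt\ell$. More than half of the $Y_l$ therefore lie in the stated interval. ∎

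Put $q=\min\{1,2^s\epsilon\}$, $q'=\min\{1,2^s\epsilon'\}$ and

$$\sigma_u^2=\omega(1+R^2)\left[\frac{\big(3\omega\sqrt{k_{u,0}/n}+\chi_u\big)^2}{q}+\frac{N\chi_u^2}{q'}\right].\tag{10}$$

**Lemma 8.** *With conditional probability at least $1-\delta/(3S)$, all $u\in\mathcal U$ and $x\in A_u$ satisfy $|\hat h_u(x)-\bar h_u(x)|\le18\sigma_u\sqrt\ell$.*

*Proof.* Fix $u\in\mathcal U_p$ and $x\in A_u$. For slots $v\in\mathcal U$ in earlier epochs, put

$$a_v=U_u^{-1}r_J+\sum_jV_{p,j}^{-1}\psi_j .$$

For slots $v$ contributing to $W_u^{\rm loc}$, put $a_v=NU_u^{-1}r_J$. These vectors are deterministic. The estimates (3) have the form of Lemma 7, with

$$Z_v=\mathbb 1[v\text{ queries at stage }s]\;\omega y_v\langle a_v,\phi(x_v)\rangle/q_v,\qquad\mathbb EZ_v^2\le\omega(1+R^2)\|a_v\|^2_{\Sigma_v}/q_v .$$

For the earlier epochs, $q_v\ge q$. Since $W_p\preceq V_{p,j}$ and $W_p\preceq U_u$, (6)–(8) give

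$$\sum_v\|a_v\|^2_{\Sigma_v}\le\big(3\omega\sqrt{k_{u,0}/n}+\chi_u\big)^2 .$$

For the local slots, $q_v=q'$. Since $NW_u^{\rm loc}\preceq U_u$, they satisfy $\sum_v\|a_v\|^2_{\Sigma_v}\le N\chi_u^2$. Hence $\sum_v\mathbb EZ_v^2\le\sigma_u^2$.

By Lemma 3(a) and Cauchy–Schwarz,

$$\Big|\sum_v\mathbb EZ_v-\bar h_u(x)\Big|=\Big|\sum_v\sum_{x'}\pi_v(x')\zeta(x')\langle a_v,\phi(x')\rangle\Big|\le\Big(\omega\sum_v\|a_v\|^2_{\Sigma_v}\Big)^{1/2}\le\sigma_u .$$

Apply Lemma 7 and take a union bound over at most $TKN$ pairs $(u,x)$. ∎

### C.4 Final Regret Upper Bound

Say that a slot *errs* at stage $s$ if it passes that stage and $\max_{A_u}|\hat h_u-h|>2^{-s}$.

Suppose a slot reaches stage $s$ without having erred. By induction on the elimination rule, its active set contains an optimal context, and all its members have gap at most $8\cdot2^{-s}$. For $s=1$ this follows from $|h|\le1$. Charge each slot to the first stage at which it queries or errs. Then

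$$R_T\le8\sum_{s=1}^S2^{-s}\big(\#\{\text{queries at }s\}+\#\{\text{errors at }s\}\big).\tag{11}$$

**Queries.** Conditionally on the earlier stages, their number is a sum of independent indicators with mean at most $2^s(\epsilon NT+\epsilon'|\mathcal F|)$. With probability at least $1-\delta/(3S)$, it is at most twice this value plus $\log(3S/\delta)$.

**Errors.** We may assume $2^s\epsilon<1$, since otherwise no slot passes. Thus $q=2^s\epsilon$. On the event of Lemma 8, a good slot can err only if $\alpha'_u>2^{-s-1}$ or $\eta_u>2^{-s-1}$, where

$$\eta_u=18\sigma_u\sqrt\ell+\alpha_u+\max_{x\in A_u}|\zeta(x)| .$$

Hence $2^{-s}$ times the number of erring good slots is at most

$$2\sum_u\alpha'_u+4\cdot2^s\sum_u\eta_u^2,$$

where both sums run over the good slots that pass. There are two cases.

- If $2^s\epsilon'\ge1$, no fresh slot passes. Then no bad slot errs, and $\chi_u=0$ in these sums.
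- Otherwise $q'=2^s\epsilon'$. The bad slots then contribute at most $4N\bar\gamma_\mu\le4N\bar\gamma_\mu/\epsilon'$.

In both cases, combine (8), (10) and Lemmas 3(a), 4 and 6. Using $\bar\gamma_\mu\le\gamma_\lambda$ and $Q\ge1/2$, we obtain

$$2^{-s}\#\{\text{errors at }s\}=\widetilde O\big(Q/\epsilon+N\bar\gamma_\mu/\epsilon'+B\sqrt{n\Gamma}\big).$$

**Putting things together.** The failure probabilities add up to at most $\delta$, and $S$, $\omega$ and $\ell$ are logarithmic. By (11) and Lemma 4,

$$R_T=\widetilde O\Big(1+\epsilon NT+\frac Q\epsilon+\epsilon'\min\{NT,n\bar\gamma_\mu\}+\frac{N\bar\gamma_\mu}{\epsilon'}+B\sqrt{n\Gamma}\Big).$$

This bound is increasing in $Q$ and $\bar\gamma_\mu$, so upper bounds may be substituted for them. Since $n\le2NT/C$, we have

$$\min\{NT,n\bar\gamma_\mu\}\le 2NT\bar\gamma_\mu/\max\{\bar\gamma_\mu,C\}.$$

The stated choices of $\epsilon$ and $\epsilon'$ now give (4). ∎

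### C.5 Proof of Corollary 1

Take $\lambda=1$, so that $Q=\widetilde O(\widetilde d)$ by (2).

With $\mu=1$, we have $\bar\gamma_\mu,\Gamma=\widetilde O(\widetilde d)$. Then (4) is $\widetilde O((\widetilde dNT)^{1/2}+N\widetilde d\sqrt{T/C})$.

With $\mu=2nL$, (2) gives $\bar\gamma_\mu=0$ and $\Gamma\le LNT$. For fixed $L$, (4) is then $\widetilde O((\widetilde dNT)^{1/2}+NT/\sqrt C)$. Use the better of the two choices. ∎

## D Proof of the Minimax Regret (Theorem 2)

In terms of $\rho\in[1/2,1)$,

$$\mathcal E(M)^2=\min\{(K^\rho/M)^{1/(1+\rho)},\ M^{\rho-1}\}.$$

The squares of the other two entries of the minimum are $T^{\rho-1}C^{-\rho}$ and $C^{-1/\rho}$.

### D.1 Upper Bound

Apply Theorem 1 with $\delta=1/(2NT)$ and the upper bounds of Lemma 1. The failure event adds at most $1$ to the expected regret. Let

$$\lambda_*=\max\{1,((NT)^\rho/K)^{1/(1+\rho)}\}.$$

At $\lambda=\lambda_*$, we have $Q=O((NT)^\rho)$ if $\lambda_*=1$, and $Q=O(K\lambda_*)$ otherwise. In both cases, $\sqrt{NTQ}=O(NT\mathcal E(NT))$. We treat the three entries of the minimum separately.

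**Second entry.** Take $\mu=NC$ and $\lambda=\min\{\lambda_*,\mu\}$. Lemma 1 gives $\gamma_\mu\le g$ for some $g=O((T/C)^\rho)$, so $\Gamma\le NCg$. The last two terms of (4) are each at most

$$N\sqrt{Tg}=O\big(NT\sqrt{T^{\rho-1}C^{-\rho}}\big).$$

If $\lambda<\lambda_*$, then $Q\le g+K\lambda_*$. The additional contribution $\sqrt{NTg}$ is absorbed by the last display.

**Third entry.** Take $\lambda=\lambda_*$ and $\mu=\max\{\lambda_*,2nL\}$, so that $\bar\gamma_\mu=0$. To bound $\Gamma$, suppose that $g=\bar\gamma_\nu=\gamma(M,\nu)>0$, where $M\le2ng$ and $M\le NT\le nC$. Lemma 1 gives $\nu=O(Mg^{-1/\rho})$. Since $1<1/\rho\le2$,

$$\nu g=O(Mg^{1-1/\rho})=O\big(n(M/n)^{2-1/\rho}\big)=O(nC^{2-1/\rho}).$$

The last term of (4) is therefore $O(NT\,C^{-1/(2\rho)})$.

**First entry.** Let each agent run the preceding version alone, with $N=1$ and $C=T$. This needs no communication. Each agent has regret $\widetilde O(T\mathcal E(T)+T^{1-1/(2\rho)})=\widetilde O(T\mathcal E(T))$. ∎

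### D.2 Lower Bound

We first record the standard bound for finitely many arms (Auer et al., 2002).

**Lemma 9.** *Suppose that one of $k\ge2$ arms, chosen uniformly, has mean $\Delta$. All other arms, including any additional ones, have mean $0$, and the noise is standard Gaussian. If $\Delta^2\le k/(4w)$, every learner has expected regret at least $w\Delta/4$ in $w$ pulls.*

*Proof.* Let $n_a$ count the pulls of arm $a$. Write $\mathbb E_a$ for expectation when $a$ is the good arm, and $\mathbb E_0$ when all means vanish. Pinsker's inequality gives

$$\mathbb E_an_a\le\mathbb E_0n_a+\tfrac12w\Delta\sqrt{\mathbb E_0n_a}.$$

The average over $a\in[k]$ is at most $w/k+\frac12w\Delta\sqrt{w/k}\le3w/4$. ∎

We use one construction in two cases. In the *pooled case*, set $T'=NT$ and $C'=1$, and list the slots in order of time. In the *isolated case*, set $T'=T$ and $C'=C$, and list the iterations.

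**Step 1: The instances.** Take integers $k$ and $P$ with $2\le k\le K$ and $\min\{8C',T'\}\le P\le T'$. Cut the list into $P$ consecutive blocks of length $w=\lfloor T'/P\rfloor$, followed by a remainder.

Apply Lemma 2 with $M=Pk$, and name the functions $g_0$ and $g_{b,a}$ for $b\in[P]$, $a\in[k]$. In every slot of block $b$, offer one context from $\{g_{b,a}=1\}$ for each $a\in[k]$. Take all remaining contexts from $\{g_0=1\}$. Draw $a_1,\dots,a_P$ independently and uniformly from $[k]$, and set

$$h=\Delta\sum_{b=1}^Pg_{b,a_b},\qquad\Delta^2=c_0\min\{Pk/T',\ P^{-1/\rho}k^{1-1/\rho}\}.$$

Lemma 2 gives $\|h\|_\kappa^2=O(\Delta^2P^{1/\rho}k^{1/\rho-1})$. For a small constant $c_0$, we therefore have $\|h\|_\kappa\le1$, $|h|\le1$ and $\Delta^2\le k/(4w)$. The contexts, and everything observed before block $b$, are independent of $a_b$.

**Step 2: The pooled case.** A single sequential learner can simulate any protocol. Applying Lemma 9 to each block gives expected regret at least $Pw\Delta/4\ge NT\Delta/8$.

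**Step 3: The isolated case.** Let $I_b$ be the event that a round occurs between two iterations of block $b$. Starting from the true state at the beginning of the block, define a silent run with the same randomness. In it, each agent acts as if no other agent calls a round. An agent that would itself call a round plays a fixed arm for the rest of the block.

In the silent run, an agent learns about $a_b$ only from its own $w$ pulls. By Lemma 9, the expected total regret of that run is at least $Nw\Delta/4$. The true and silent runs agree outside $I_b$, and the regret of the silent run is at most $Nw\Delta$. Summing over the blocks gives

$$\mathbb ER_T\ge Nw\Delta\Big(\frac P4-\sum_b\Pr(I_b)\Big).$$

If $P\ge8C$, the sum is at most $C\le P/8$. Otherwise $P=T$, so $w=1$ and the sum is zero. In either case, $\mathbb ER_T\ge NT\Delta/16$.

**Step 4: The parameters.** Put

$$P_0=\max\{C',((T')^\rho/K)^{1/(1+\rho)}\}\in[1,T'],\qquad k_0=\max\{1,(T')^\rho/P_0^{1+\rho}\}\in[1,K].$$

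The integers $P=\min\{T',\lceil8P_0\rceil\}$ and $k=\max\{2,\lceil k_0\rceil\}$ are admissible, and they are within constant factors of $P_0$ and $k_0$. The definition of $k_0$ gives

$$P_0k_0/T'\ge P_0^{-1/\rho}k_0^{1-1/\rho}=\min\{P_0^{-1/\rho},\ (T')^{\rho-1}P_0^{-\rho}\}.$$

Either $P_0=C'$, or $k_0=K$ and both sides equal $(K^\rho/T')^{1/(1+\rho)}$. Hence

$$\Delta^2=\Omega\Big(\min\big\{(K^\rho/T')^{1/(1+\rho)},\ (T')^{\rho-1}(C')^{-\rho},\ (C')^{-1/\rho}\big\}\Big).$$

In the pooled case, this minimum is $\mathcal E(NT)^2$. In the isolated case, it is the square of the minimum in Theorem 2. The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## E Proof of the Communication Complexity (Theorem 3)

(a) Take $C=\lceil C^*\rceil$. By the definition of $C^*$, the second or third entry of the minimum in Theorem 2 is at most $\mathcal E(NT)$. The number of rounds is at most $C-1<C^*$.

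(b) Let $c\le1$ be the constant in the lower bound of Theorem 2. One of the three entries must be at most $(a/c)\mathcal E(NT)$. It cannot be the first, because $\mathcal E(T)\ge N^{1/(2d)}\mathcal E(NT)$. If it is the second, then $C\ge(c/a)^{2/\rho}C^*$. If it is the third, then $C\ge(c/a)^{2\rho}C^*$. Both exponents are at most $4$.

(c) Take $C=\lceil N^{1/(d-1)}\rceil\le T$. Then both $\mathcal E(NT)$ and $T^{-1/(2d)}C^{-(d-1)/(2d)}$ are at most $(NT)^{-1/(2d)}$, which proves the first claim.

If $K\ge(NT)^\rho$, then $\mathcal E(NT)=(NT)^{-1/(2d)}$ and

$$C^*=\min\{N^{(1-\rho)/\rho},\ (NT)^{\rho(1-\rho)}\}.$$

For $T\ge N^3$, the first entry is the smaller one because $4\rho^2\ge1$. It equals $N^{1/(d-1)}$. ∎
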